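\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\sgn}{sgn}

\title{The Value of Flexibility in Optimal Production Transport:\\
Sharp Asymptotics in All Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we determine how much the optimal production transport model saves when every factory may change its output by a small fraction $\delta$. The nominal production is random with variance $\sigma^2$ per unit volume, the demand is uniform, and the transport cost is quadratic. In a large region, the cost per unit of goods is asymptotic to $\kappa_1\sigma^4\delta^{-2}$ on the line. In the plane it equals $\frac{\sigma^2}{2\pi}\ln(1/\delta)$ plus a constant, up to a power of $\delta$. In higher dimensions the classical cost is finite, and the saving is asymptotic to $\kappa_3\sigma^{4/3}\delta^{2/3}$ for $d=3$, to $\sigma\delta\sqrt{\ln(1/\delta)/(2\pi^3)}$ for $d=4$, and to a positive multiple of $\delta$ for $d\ge5$. The constants $\kappa_1$ and $\kappa_3$ do not depend on the law of the production. Thus the first unit of flexibility has infinite marginal value exactly when $d\le4$. The proof shows that the dual variable approximately solves a two-phase obstacle problem driven by the production noise.
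\end{abstract}

\section{Introduction}\label{sec:intro}

The cost of transporting a random supply to an evenly spread demand has been studied intensively since the work of Ajtai, Koml\'os, and Tusn\'ady \cite{AKT}. At unit density, the quadratic cost per unit of goods diverges with the size of the region in dimensions one and two, and converges in dimensions $d\ge3$ \cite{GT}. Caracciolo et al.\ \cite{CLPS} predicted its fine behavior by linearizing the Monge--Amp\`ere equation. Rigorous versions of this idea have given the planar constant \cite{AST,GHO2} and a description of the displacement \cite{GHO1,GH}. Recent work treats the dual potentials \cite{GMS}, higher moments of the displacement \cite{GKT}, and the variance of the cost, for which dimension four is critical \cite{FM,Feng}. In all of these results both marginals are prescribed.

Fan, Wu, and Wu \cite{FWW} introduced the Optimal Production Transport (OPT) model, in which the supply only has to lie between a lower and an upper bound. They tested their algorithms on random productions, with bounds proportional to the nominal output. For coal in the Chinese mainland, they found that outputs between $0.8$ and $1.5$ times the actual ones reduce the cost by $13.17\%$. This raises a question that they do not address: \emph{how does the saving depend on the width of the production range?}

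The closest results we know concern matching with excess supply under the distance cost. Akbarpour et al.\ \cite{AALS} study the line, and Kanoria \cite{Kanoria} gives orders of magnitude in general dimension. Such estimates hold up to constant factors. At that precision the saving cannot be seen at all for $d\ge3$, where it is a vanishing fraction of the cost.

In this paper, we consider the OPT model on the torus $\T_N=(\R/N\Z)^d$ in the form
\begin{equation}\label{OPT}
\begin{aligned}
W_N(\delta)=\min_{\gamma\ge0,\,u}&\quad N^{-d}\int \dist(x,y)^2\,d\gamma(x,y),\\
\mathrm{s.t.}&\quad \gamma(dx\times\T_N)=dx,\quad \gamma(\T_N\times dy)=u(dy),\\
&\quad (1-\delta)\mu\le u\le(1+\delta)\mu ,
\end{aligned}
\end{equation}
where $\mu$ is a random nominal production. This is the model of \cite{FWW} with uniform demand, equal production costs, and no capacity bounds on the routes. For $\delta=0$ it is the classical problem. We let $N\to\infty$ and find the asymptotics as $\delta\to0$ in every dimension (Theorem~\ref{thm:main}).

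The exponents have a simple heuristic explanation. The relative surplus of a box of side $R$ is of order $R^{-d/2}$, so the factories can absorb it once $R$ exceeds $\ell=\delta^{-2/d}$. Below this scale the dual variable should behave like the solution of a Poisson equation with random data. Its size is then $\ell^{2-d/2}$ for $d\le3$, $\sqrt{\ln\ell}$ for $d=4$, and $1$ for $d\ge5$, as for random-field surfaces \cite{DHP}. This size is the marginal value of flexibility. A proof meets two difficulties. (1) For $d\ge3$, and for the constant term in $d=2$, the error made by linearizing the cost is not small compared with the effect to be computed. (2) The optimal production depends discontinuously on the unknown dual variable, so the problem stays nonlinear after the transport has been linearized.

For difficulty (1), we work with the derivative of the cost in $\delta$, which is exactly an $L^1$ norm of the dual variable. We show that this variable is close to an approximate solution of
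\[
-\Delta F+\delta\sgn F=\mu-1,
\]
a two-phase obstacle problem \cite{Weiss} with random forcing. Expanding the marginal constraint along geodesics is a familiar step (see, e.g., \cite{GHO2}). To control the remainder, we test the optimality of the production with a power of the dual variable, and obtain a bound that is sublinear in that variable. For difficulty (2), we use the monotonicity of the sign function. When $d\le3$, we couple two different OPT models to one white noise and compare them directly, which gives convergence, a rate, and universality together. When $d\ge4$, we compare with an explicit linear field.

Section~\ref{sec:model} defines the random model, states the main theorem, and derives the duality. Section~\ref{sec:lin} establishes the two-phase equation, and Section~\ref{sec:asym} proves the asymptotics. An application to the purchase of flexibility is given in Section~\ref{sec:app}, and Section~\ref{sec:concl} lists what remains open. Two auxiliary constructions are placed in the appendices.

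\section{Random OPT Model}\label{sec:model}

Let $\nu$ be a random nonnegative measure on $\R^d$ whose restrictions to the cubes $z+[0,1)^d$, $z\in\Z^d$, are independent and identically distributed up to translation. We assume that $\nu([0,1)^d)$ has mean $1$, variance $\sigma^2>0$, and finite moments of all orders. Examples are a Poisson process of equal factories, for which $\sigma^2=1$, and a grid of factories with uniformly distributed outputs as in \cite[Section 4.1]{FWW}, for which $\sigma^2=1/3$.

We regard the restriction of $\nu$ to $[0,N)^d$ as a measure on $\T_N$ and put $\rho=N^{-d}\nu(\T_N)$. The nominal production is $\mu=\nu/\rho$ if $\frac12\le\rho\le2$, and the Lebesgue measure otherwise. The second case has probability $O(N^{-m})$ for every $m$, so this convention does not affect the limits below.

\begin{theorem}\label{thm:main}
The finite limit $w(\delta)=\lim_{N\to\infty}\E W_N(\delta)$ exists for $0<\delta\le\frac14$, and also for $\delta=0$ if $d\ge3$. As $\delta\to0$,
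\begin{align*}
d=1:&& w(\delta)&=\kappa_1\,\sigma^4\,\delta^{-2}\,\bigl(1+O(\delta^{1/30})\bigr),\\
d=2:&& w(\delta)&=\frac{\sigma^2}{2\pi}\ln\frac1\delta+\beta_2+O(\delta^{1/30}),\\
d=3:&& w(0)-w(\delta)&=\kappa_3\,\sigma^{4/3}\,\delta^{2/3}\,\bigl(1+O(\delta^{1/30})\bigr),\\
d=4:&& w(0)-w(\delta)&=\frac{\sigma}{\sqrt{2\pi^3}}\;\delta\sqrt{\ln\frac1\delta}\;\bigl(1+o(1)\bigr),\\
d\ge5:&& w(0)-w(\delta)&=\beta_d\,\delta\,\bigl(1+o(1)\bigr).
\end{align*}
Here $\kappa_1,\kappa_3\in(0,\infty)$ are absolute constants. The constants $\beta_2\in\R$ and $\beta_d\in(0,\infty)$, $d\ge5$, may depend on the law of $\nu$.
\end{theorem}

The existence of $w(\delta)$ for $\delta>0$ is proved in Appendix~\ref{app:limit}, and the other assertions in Section~\ref{sec:asym}. We have not optimized the exponent $1/30$.

From now on $0<\delta\le\frac14$. The constants in $C$, $O(\cdot)$, and $\lesssim$ may depend on $d$ and on the laws considered, but not on $N$ or $\delta$. We write
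\[
\av{g}=N^{-d}\int g\,dx,\qquad \av{g}_\mu=N^{-d}\int g\,d\mu,\qquad \|g\|_p=(\E\av{|g|^p})^{1/p},
\]
and set $\xi=\mu-1$, $c(x,y)=\frac12\dist(x,y)^2$, and $\delta_\pm=\delta/(1\mp\delta)$. The three scales of the problem are
\[
\ell=\delta^{-2/d},\qquad
B=\begin{cases}\ell,&d=1,\\ (\ln\ell)^2,&d=2,\\ 1,&d\ge3,\end{cases}\qquad
H=\begin{cases}\ell^{2-d/2},&d\le3,\\ \sqrt{\ln\ell},&d=4,\\ 1,&d\ge5.\end{cases}
\]

For $\omega\in\frac{2\pi}{N}\Z^d$, let $\hat g(\omega)=N^{-d}\int e^{-i\omega\cdot x}g$, so that $\av{|g|^2}=\sum|\hat g(\omega)|^2$. The measure $\E\nu$ is $\Z^d$-periodic, hence $\E\hat\nu(\omega)=0$ for $\omega\notin2\pi\Z^d$. For such $\omega$ and for every box $Q$ with integer corners, Rosenthal's inequality gives
\begin{equation}\label{moments}
\E|\hat\nu(\omega)|^4\lesssim N^{-2d},\qquad \E\bigl|\nu(Q)/|Q|-1\bigr|^{2m}\le C_m|Q|^{-m}\quad(m\ge1).
\end{equation}
By the definition of $\mu$, for $\omega\ne0$,
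\begin{equation}\label{normal}
N^{-d}|\mu-\nu|(\T_N)\le3|\rho-1|,\qquad |\hat\xi(\omega)-\hat\nu(\omega)|\le2|\rho-1|\,|\hat\nu(\omega)|.
\end{equation}
Therefore $\hat\xi(0)=0$, $|\hat\xi|\le1$, and
\begin{equation}\label{spectrum}
\E|\hat\xi(\omega)|^2\lesssim N^{-d},\qquad \E|\hat\xi(\omega)-\hat\nu(\omega)|^2\lesssim N^{-2d}\qquad(\omega\notin2\pi\Z^d).
\end{equation}
We bound frequency sums by $N^{-d}\sum_{\omega\ne0}g(|\omega|)\lesssim\int_{\R^d}g(|\omega|)\,d\omega$, which holds for all nonincreasing $g\ge0$.

The following lemma identifies the marginal value of flexibility.

\begin{lemma}\label{lem:dual}
There are an optimal production $u=(1-\delta s)\mu$ with $|s|\le1$ and a Lipschitz function $\psi$ with the following properties. We have $s\psi=|\psi|$ $\mu$-a.e. If
\[
f(x)=\max_y\{\psi(y)-c(x,y)\},\qquad T(x)=x+\nabla f(x),\qquad e=\tfrac12|\nabla f|^2,
\]
then $T_\#dx=u$, $\psi\circ T=f+e$ a.e., and
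\begin{equation}\label{value}
\tfrac12W_N(\delta)=\av{e}=\av{\psi-\delta|\psi|}_\mu-\av f .
\end{equation}
Moreover, $\E W_N$ is convex, and $-2P_N(\delta)$ is a subgradient at $\delta$, where $P_N(\delta)=\E\av{|\psi|}_\mu$. In particular, $P_N$ is nonincreasing and
\begin{equation}\label{envelope}
\E W_N(0)-\E W_N(\delta)=2\int_0^\delta P_N(t)\,dt .
\end{equation}
\end{lemma}

\begin{proof}
By Kantorovich duality \cite{Villani}, $\frac12W_N(\delta)=\min_u\max_\psi\{\av\psi_u-\av f\}$. We may restrict $\psi$ to the compact convex set of $dN$-Lipschitz functions vanishing at $0$. The admissible $u$ form a weakly compact convex set. The functional is continuous, affine in $u$, and concave in $\psi$, so it has a saddle point, which we select measurably. Add a constant to $\psi$ so that $0$ is a median of $\psi$ under $\mu$. The minimum of $\av\psi_u$ over admissible $u$ is then $\av{\psi-\delta|\psi|}_\mu$, and this forces $s\psi=|\psi|$.

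The function $f+\frac12|x|^2$ is convex on $\R^d$. Where it is differentiable, the only maximizer in the definition of $f$ is $T(x)$, and $c(x,T(x))=e(x)$. Hence $T$ induces the optimal plan, and \eqref{value} follows. For any $\delta'\ge0$, weak duality gives $\frac12W_N(\delta')\ge\av{\psi-\delta'|\psi|}_\mu-\av f$, which is the subgradient inequality. Finally, $\psi$, $f$, and $e$ are bounded by a deterministic constant for fixed $N$, and $W_N$ is continuous at $0$ by the min-max formula. This gives \eqref{envelope}.
\end{proof}

\section{Linearized OPT Model}\label{sec:lin}

In this section, we replace the transport by a Laplacian while keeping the production constraint. We first bound the displacement, and then derive the equation.

\subsection{A Priori Estimates}

We need one reasonably good plan that uses only half of the flexibility. It is constructed in Appendix~\ref{app:plan}.

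\begin{lemma}\label{lem:plan}
There are a random measure $u'$ with $(1-\frac\delta2)\mu\le u'\le(1+\frac\delta2)\mu$ and a random coupling $\gamma'$ of $dx$ and $u'$ such that $\E N^{-d}\int c^2\,d\gamma'\lesssim B^2$.
\end{lemma}

Comparing costs gives $\|e\|_1\lesssim B$. The next lemma improves the exponent, at the price of a small power of $\|f\|_1$.

\begin{lemma}\label{lem:apriori}
Let $p_0=1+\frac1{2d}$ and $\vartheta=1-\frac1{p_0}=\frac1{2d+1}$. Then
\[
\|e\|_{p_0}\lesssim B+B^{1-\vartheta}\|f\|_1^{\vartheta},\qquad
\|f\|_2+\|e\|_2+(\E\av{\psi^2}_\mu)^{1/2}\lesssim B/\delta .
\]
\end{lemma}

\begin{proof}
Let $1<p\le2$ and $G(t)=|t|^{p-1}t$. Since $sG(\psi)=|\psi|^p$ $\mu$-a.e.,
\[
\av{G(f+e)}=\av{G(\psi)}_u=\av{G(\psi)}_\mu-\delta\av{|\psi|^p}_\mu
\le\av{G(\psi)}_{u'}-\tfrac\delta2\av{|\psi|^p}_\mu .
\]
As $G$ is increasing, $\av{G(\psi)}_{u'}\le N^{-d}\int G(f(x)+c(x,y))\,d\gamma'$. For $a\in\R$ and $b\ge0$ we have
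\[
\tfrac12b^p\le G(a+b)-G(a)\le2(|a|^{p-1}b+b^p).
\]
Subtract $\av{G(f)}$, take expectations, and apply the Cauchy--Schwarz inequality. This gives
\[
\|e\|_p^p+\delta\,\E\av{|\psi|^p}_\mu\le4\,\E N^{-d}\!\int\bigl(|f(x)|^{p-1}c+c^p\bigr)d\gamma'
\lesssim B\,\bigl(\E\av{|f|^{2p-2}}\bigr)^{1/2}+B^p .
\]
For $p=p_0$ we have $2p-2\le1$, so the right-hand side is at most $B\|f\|_1^{p-1}+B^p$. This proves the first bound. For $p=2$, note that $\|f+e\|_2^2=\E\av{\psi^2}_u\le2\E\av{\psi^2}_\mu$. Hence $\delta\|f\|_2^2\lesssim B\|f\|_2+B^2$. Thus $\|f\|_2\lesssim B/\delta$, and the other two bounds follow.
\end{proof}

\subsection{The Two-Phase Equation}

We carry the change of production back to the consumers by setting
\[
q=\frac{\delta\,s\circ T}{1-\delta\,s\circ T}.
\]
By Lemma~\ref{lem:dual},
\begin{equation}\label{qprop}
T_\#\bigl((1+q)\,dx\bigr)=\mu,\qquad |q|\le\delta_+,\qquad q\,(f+e)\ge\delta_-|f+e| .
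\end{equation}

\begin{proposition}\label{prop:lin}
There is a random function $F$ such that, in distributions,
\begin{equation}\label{PDE}
-\Delta F+q=\xi+\dv(q\nabla f),\qquad\text{where}\quad \|q\nabla f\|_2^2\lesssim\delta^2B .
\end{equation}
The error $D=\|F-f\|_1+\|e\|_1$ satisfies
\begin{gather}
D\lesssim B+B^{1-\vartheta}\|f\|_1^\vartheta\lesssim B\delta^{-\vartheta},\label{Dbound}\\
\E\av{qF}\ge\delta_-\|F\|_1-3\delta D,\qquad
\bigl|P_N(\delta)-\|F\|_1\bigr|\lesssim\delta\|F\|_1+D.\label{slack}
\end{gather}
If $d\le3$, then also $\|F\|_2\lesssim B/\delta$.
\end{proposition}

\begin{proof}
Put $T_t(x)=x+t\nabla f(x)$ and define the matrix-valued measure
\[
M=\int_0^1(1-t)\,(T_t)_\#\bigl((1+q)\,\nabla f\otimes\nabla f\,dx\bigr)\,dt .
\]
For smooth $\zeta$, Taylor's formula and \eqref{qprop} give
\[
\int\zeta\,d\mu=\int(1+q)(\zeta+\nabla\zeta\cdot\nabla f)\,dx+\int\nabla^2\zeta:dM .
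\]
Let $r$ be the mean-zero solution of $-\Delta r=\dv\dv M$. Then $F=f+r$ solves \eqref{PDE}. The bound on $q\nabla f$ follows from $\|e\|_1\lesssim B$.

The convexity of $f+\frac12|x|^2$ implies $\dist(T_tx,T_tx')\ge(1-t)\dist(x,x')$. Hence $(T_t)_\#dx\le(1-t)^{-d}dx$. By H\"older's inequality, $(T_t)_\#(e\,dx)$ has a density whose $L^p$ norm is at most $(1-t)^{-d(1-1/p)}$ times that of $e$. Therefore $\|M\|_p\lesssim\|e\|_p$ whenever $d(1-1/p)<2$. This condition holds for $p=p_0$, and for $p=2$ if $d\le3$. For these $p$, the Calder\'on--Zygmund inequality gives $\|r\|_p\lesssim\|e\|_p$; its constant is independent of $N$ by scaling. Lemma~\ref{lem:apriori} now yields \eqref{Dbound} and the bound on $\|F\|_2$.

Finally, $\|F-(f+e)\|_1\le D$ and $P_N(\delta)=\E\av{(1+q)|f+e|}$. So \eqref{slack} follows from \eqref{qprop} and $\delta_-+\delta_+\le3\delta$.
\end{proof}

We compare $F$ with other approximate solutions by the usual energy estimate.

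\begin{lemma}\label{lem:comp}
Let $F_1,F_2\in L^1$, $q_1,q_2\in L^\infty$, and $V,b\in L^2$ on a flat torus satisfy
$-\Delta(F_1-F_2)+q_1-q_2=\dv V+b$. Then
\[
\av{(q_1-q_2)(F_1-F_2)}\le\tfrac14\av{|V|^2}+\av{b\,(F_1-F_2)} .
\]
\end{lemma}

\begin{proof}
The function $g=F_1-F_2$ has $\Delta g\in H^{-1}$, so $g\in H^1$. Test the equation with $g$ and use $-|\nabla g|^2-V\cdot\nabla g\le\frac14|V|^2$.
\end{proof}

\section{Asymptotic Analysis}\label{sec:asym}

We now estimate $P_N(\delta)$ and prove Theorem~\ref{thm:main}. Since $w$ is a limit of convex functions, it is convex, and
\begin{equation}\label{deriv}
-w'(\delta)=2\lim_{N\to\infty}P_N(\delta)
\end{equation}
at each $\delta\in(0,\frac14)$ where $w$ is differentiable. Fix a smooth radial probability density $\chi$ supported in the unit ball, and write $\chi_t=t^{-d}\chi(\cdot/t)$.

\subsection{A Uniform Bound for $d\ge3$}\label{sec:upper}

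\begin{proposition}\label{prop:upper}
If $d\ge3$, then $P_N(\delta)\lesssim H$ and $D\lesssim H^\vartheta$ for all $N$. Consequently $w(0)$ exists and equals $\lim_{\delta\to0}w(\delta)<\infty$.
\end{proposition}

\begin{proof}
Let $\Gamma$ be the fundamental solution of $-\Delta$ on $\R^d$, and let $K_t=\Gamma-\Gamma*\chi_t$. By the mean value property, $K_t$ is supported in the ball of radius $t$, so it is integrable. The field $Z=K_\ell*\xi$ satisfies
\begin{equation}\label{Zeq}
-\Delta Z=\xi+\dv V_0,\qquad V_0=\nabla(-\Delta)^{-1}(\chi_\ell*\xi),\qquad \|V_0\|_2^2\lesssim\ell^{2-d},
\end{equation}
where the last bound follows from \eqref{spectrum} and $|\hat\xi|\le1$. Write $K_\ell=K_1+J$. We have $\|K_1*\xi\|_1\lesssim1$. The Fourier multiplier of $J$ is bounded by $C\min(\ell^2,|\omega|^{-2})(1+|\omega|)^{-d}$, so \eqref{spectrum} gives $\|J*\xi\|_2\lesssim H$. Thus $\|Z\|_1\lesssim H$.

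Lemma~\ref{lem:comp}, applied to $(F,q)$ and $(Z,0)$, gives $\E\av{q(F-Z)}\lesssim\delta^2+\ell^{2-d}$. By \eqref{slack} and $\delta=\ell^{-d/2}$,
\begin{equation}\label{Fupper}
\|F\|_1\le(1+3\delta)\|Z\|_1+C\bigl(1+D+\ell^{2-d/2}\bigr).
\end{equation}
Together with \eqref{Dbound}, this gives $\|f\|_1\lesssim H+\|f\|_1^\vartheta$. Hence $\|f\|_1\lesssim H$, $D\lesssim H^\vartheta$, and $P_N(\delta)\lesssim H$. By \eqref{envelope}, $0\le\E W_N(0)-\E W_N(\delta)\lesssim\delta H$. The right-hand side is independent of $N$ and tends to $0$ with $\delta$, which proves the last assertion.
\end{proof}

\subsection{The Case $d\le3$}

\begin{proposition}\label{prop:low}
For $d\le3$ there is $m_d\in(0,\infty)$, depending only on $d$, such that
\[
\limsup_{N\to\infty}P_N(\delta)=\sigma^{4/d}\delta^{1-4/d}\bigl(m_d+O(\delta^{1/30})\bigr).
\]
\end{proposition}

Before the proof, we replace $\xi$ by a Gaussian noise. We use the following theorem of Rio \cite{Rio}. A sum of $n$ independent, identically distributed, centered variables with finite fourth moment can be coupled with a centered Gaussian variable of the same variance so that the mean square difference is bounded uniformly in $n$.

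\begin{lemma}\label{lem:noise}
Let $d\le3$, $N\ge\ell$, and $\eta=\ell^{-1/8}$. One can couple $\nu$ with a standard white noise $\Xi$ on $\T_N$, with its zero mode removed, so that $\xi-\sigma\Xi=-\Delta a+\dv V+b$, where
\[
\|a\|_2\lesssim\eta\,\ell^{2-d/2},\qquad\|V\|_2\lesssim\eta\,\ell^{1-d/2},\qquad\|b\|_2\lesssim\eta\,\ell^{-d/2},
\]
and $b=0$ if $d=3$.
\end{lemma}

\begin{proof}
Partition $\T_N$ into integer boxes with sides in $[R,2R]$, where $R=\lceil\sqrt\ell\,\rceil$. Independently in each box $Q$, couple $\nu$ with a standard white noise $\Xi^\circ$ so that $\E|\nu(Q)-|Q|-\sigma\Xi^\circ(Q)|^2\lesssim1$. Let $\Xi$ be $\Xi^\circ$ minus its mean.

The oscillation of $e^{-i\omega\cdot x}$ on $Q$ is $O(\min(1,R|\omega|))$. Hence its integral over $Q$ against $\nu-\E\nu-\sigma\Xi^\circ$ has variance $O(1+R^d\min(1,R^2|\omega|^2))$. Summing over the boxes and using \eqref{spectrum}, we obtain for $\omega\notin2\pi\Z^d$
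\[
\E|\hat\xi(\omega)-\sigma\hat\Xi(\omega)|^2\lesssim N^{-d}\bigl(R^{-d}+\min(1,R^2|\omega|^2)\bigr)\lesssim N^{-d}\eta^2(1+\ell|\omega|)^{1/2}.
\]
For $\omega\in2\pi\Z^d$ the left-hand side is $O(1)$. Let $-\Delta a$, with $a$ of mean zero, be the part of $\xi-\sigma\Xi$ with frequencies $|\omega|>1/\ell$. Since $d+\frac12<4$, we get $\|a\|_2^2\lesssim1+\eta^2\ell^{4-d}\lesssim\eta^2\ell^{4-d}$. If $d\le2$, call the remaining part $b$ and put $V=0$. If $d=3$, write it as $\dv V$ with $V$ a gradient, and use that $|\omega|^{-2}$ is locally integrable. In both cases the stated bounds follow.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:low}]
\emph{Step 1: rescaling.} Let $L$ be a large real number, and suppose that $\lambda=N/L$ satisfies $\theta:=\delta\lambda^{d/2}/\sigma\in[1,3]$. Then $\lambda$ is comparable to $\ell$. On the torus of side $L$ define
\[
\tilde F(x)=\frac{(F-a)(\lambda x)}{\sigma\lambda^{2-d/2}},\qquad
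\tilde q(x)=\frac{\lambda^{d/2}q(\lambda x)}{\sigma},\qquad
\tilde\Xi(x)=\lambda^{d/2}\,\Xi(\lambda x),\qquad A=\|\tilde F\|_1 .
\]
Averages and norms are normalized by the volume as before, and $\tilde\Xi$ is again a standard white noise without its zero mode. By Proposition~\ref{prop:lin} and Lemma~\ref{lem:noise},
\begin{equation}\label{resc}
-\Delta\tilde F+\tilde q=\tilde\Xi+\dv\tilde V+\tilde b,\qquad\|\tilde V\|_2+\|\tilde b\|_2\lesssim\eta .
\end{equation}
If $d=3$, then $\tilde b=0$. If $d\le2$, then $\|\tilde F\|_2\lesssim B/(\delta H)\lesssim(\ln\ell)^2$. By \eqref{Dbound}, the ratio $D/H$ is at most a constant times $\ell^{-1/3}$, $\ell^{-4/5}(\ln\ell)^2$, and $\ell^{-2/7}$ for $d=1,2,3$, respectively. Put $\varepsilon=\ell^{-1/10}$ and $\Pi_N(\delta)=P_N(\delta)/(\sigma^{4/d}\delta^{1-4/d})$. Since $\sigma\lambda^{2-d/2}=\theta^{4/d-1}\sigma^{4/d}\delta^{1-4/d}$, \eqref{qprop} and \eqref{slack} give
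\begin{equation}\label{resc2}
|\tilde q|\le\theta+C\varepsilon,\qquad
\E\av{\tilde q\tilde F}\ge\theta A-C\varepsilon(1+A),\qquad
|\theta^{1-4/d}\Pi_N(\delta)-A|\lesssim\varepsilon(1+A).
\end{equation}

\emph{Step 2: comparison of two models.} Take two laws, possibly equal, with variances $\sigma_1^2,\sigma_2^2$. Take small $\delta_1,\delta_2$ with $\frac12\le\delta_1/\delta_2\le2$, and define $\ell,\eta,\varepsilon$ from $\delta_1$. Put
\[
t_1=1,\qquad t_2=1+\sqrt\varepsilon,\qquad N_i=\bigl\lceil L\,(t_i\sigma_i/\delta_i)^{2/d}\bigr\rceil ,
\]
so that $\theta_i\ge t_i$ and $\theta_i\to t_i$ as $L\to\infty$. Apply Step 1 to both models, and glue the two couplings along the same $\tilde\Xi$. The noise cancels in the difference of the equations \eqref{resc}. Lemma~\ref{lem:comp} therefore gives
\[
\E\av{(\tilde q_1-\tilde q_2)(\tilde F_1-\tilde F_2)}\lesssim\eta^2+\eta(\ln\ell)^2\lesssim\varepsilon .
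\]
By \eqref{resc2}, the left-hand side is at least $(\theta_2-\theta_1)(A_2-A_1)-C\varepsilon(1+A_1+A_2)$. For large $L$ we conclude that $A_2-A_1\lesssim\sqrt\varepsilon\,(1+A_1+A_2)$. Since $\varepsilon$ is small, the last bound in \eqref{resc2} yields
\[
1+\Pi^{(2)}_{N_2}(\delta_2)\le(1+C\sqrt\varepsilon)\bigl(1+\Pi^{(1)}_{N_1}(\delta_1)\bigr).
\]
As $L$ increases, each $N_i$ runs through all large integers. The quantity $\Pi(\delta)=\limsup_N\Pi_N(\delta)$ is finite by Lemma~\ref{lem:apriori}. We let $L\to\infty$ and then exchange the two models. As $\sqrt\varepsilon=\delta_1^{1/(10d)}$, this gives
\[
\bigl|\ln\bigl(1+\Pi^{(1)}(\delta_1)\bigr)-\ln\bigl(1+\Pi^{(2)}(\delta_2)\bigr)\bigr|\lesssim\delta_1^{1/30}.
\]
For equal laws, summation along $\delta=2^{-j}$ shows that $\Pi(2^{-j})$ has a finite limit $m_d$, with error $O(2^{-j/30})$. The same inequality then covers the intermediate values of $\delta$. For different laws, it shows that the limits agree.

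\emph{Step 3: positivity.} Convolve \eqref{resc} with $\chi_t$ and take $\|\cdot\|_1$. At every point, $\chi_t*\tilde\Xi$ is Gaussian with variance $t^{-d}\int\chi^2-L^{-d}$. Fix $t$ so small that $\|\chi_t*\tilde\Xi\|_1\ge6$ for large $L$. Since $|\tilde q|\le\theta/(1-\delta)\le4$, we get $6\le4+C_t(A+\eta)$. Hence $A$ stays away from $0$ as $\delta\to0$, and $m_d>0$.
\end{proof}

Integrating \eqref{deriv}, and using Proposition~\ref{prop:upper} when $d=3$, we obtain the cases $d=1$ and $d=3$ of Theorem~\ref{thm:main} with $\kappa_1=m_1$ and $\kappa_3=3m_3$. For $d=2$ the error $O(\delta^{-1+1/30})$ in $w'$ is integrable at $0$, so
\begin{equation}\label{planar}
w(\delta)=2m_2\sigma^2\ln(1/\delta)+\beta_2+O(\delta^{1/30}).
\end{equation}
Because $m_2$ does not depend on the law, we may compute it for a weak noise.

\begin{lemma}
$m_2=1/(4\pi)$.
\end{lemma}

\begin{proof}
We use the following comparison \cite[Theorem 5, and Lemma 2 applied along the linear interpolation]{Peyre}. If two densities of equal mass on a flat torus take values in $[1-t,1+t]$, $t<1$, then their squared quadratic Wasserstein distance lies between $(1+t)^{-1}$ and $(1-t)^{-1}$ times the squared $\dot H^{-1}$ norm of their difference.

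Let $\nu$ have constant density $1\pm\sigma$ on each unit square, with independent fair signs, and let $\delta\le\sigma\le\frac1{10}$. In this proof the constants in $O(\sigma)$ are absolute. Both $\mu$ and $1+q$ take values in $[1-3\sigma,1+3\sigma]$. The map $T$ is optimal between them, since $\psi(T(x))-f(x)=c(x,T(x))$. Writing $\|g\|_{-1}^2=\E\sum_{\omega\ne0}|\hat g(\omega)|^2/|\omega|^2$, we obtain
\[
\E W_N(\delta)=(1+O(\sigma))\,\|\xi-q\|_{-1}^2 .
\]
For $0<\tau<1$, let $I(\tau)$ be the $\|\cdot\|_{-1}$ norm of the part of $\xi$ with frequencies $|\omega|>\tau$. For $\omega\neq0$ we have $\hat\xi=\hat\nu/\rho$ and $\E|\hat\nu(\omega)|^2=\sigma^2N^{-2}\prod_j\bigl(\sin(\omega_j/2)/(\omega_j/2)\bigr)^2$. Hence, for $N$ large,
\[
I(\tau)^2=(1+O(\sigma))\frac{\sigma^2}{2\pi}\ln\frac1\tau+O(1).
\]
Since $\|q\|_2\le2\delta$, we have $\|\xi-q\|_{-1}\ge I(\delta)-2$.

For the opposite bound, note that $F\in H^1$ by \eqref{PDE}, and test \eqref{PDE} with $F$. We have $\|q\nabla f\|_2\lesssim1$ and $-\E\av{qF}\le3\delta D\lesssim1$. With $\tau=\delta/B$, the frequencies $|\omega|\le\tau$ contribute at most $C\tau\|F\|_2\lesssim1$ to $\E\av{F\xi}$. Thus
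\[
\|\nabla F\|_2^2\le\|\nabla F\|_2\,(I(\tau)+C)+C,
\]
and so $\|\xi-q\|_{-1}\le\|\nabla F\|_2+C\le I(\tau)+C$. Now $\ln(1/\tau)\sim\ln(1/\delta)$. Letting $N\to\infty$ and then $\delta\to0$, we find from \eqref{planar} that $2m_2=(1+O(\sigma))/(2\pi)$. Finally let $\sigma\to0$.
\end{proof}

\subsection{The Case $d=4$}

Here $\ell=\delta^{-1/2}$. We put $\sigma_\ell^2=\sigma^2\ln\ell/(8\pi^2)$, that is, $\sigma_\ell=\sigma\sqrt{\ln(1/\delta)}/(4\pi)$. In this subsection, $o(1)$ refers to the limit $N\to\infty$ followed by $\delta\to0$.

\begin{proposition}\label{prop:four}
If $d=4$, then $P_N(\delta)=(\sqrt{2/\pi}+o(1))\,\sigma_\ell$.
\end{proposition}

\begin{proof}
Take $Z$, $V_0$, and $J$ from Section~\ref{sec:upper}, and let $Y=J*(\nu-\E\nu)$ on $\T_N$. Then
\[
Z-Y=K_1*\xi+J*(\E\nu-1)+J*(\mu-\nu).
\]
The first term is $O(1)$ in $\|\cdot\|_1$. So is the second, whose frequencies lie in $2\pi\Z^4\setminus\{0\}$. The third tends to $0$ as $N\to\infty$, by \eqref{normal}. Thus $\|Z-Y\|_1=o(\sigma_\ell)$.

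The kernel $J=\Gamma*\chi-\Gamma*\chi_\ell$ is bounded uniformly in $\ell$ and vanishes for $|x|\ge\ell$. It equals $(4\pi^2|x|^2)^{-1}+O(\ell^{-2})$ for $1\le|x|\le\ell$, and $|\nabla J(x)|\lesssim(1+|x|)^{-3}$. For large $N$, $Y(x)$ therefore differs by a variable of bounded variance from
\[
\sum_zJ(x-z)\bigl(\nu(z+[0,1)^4)-1\bigr),\qquad\text{where}\quad\sum_zJ(x-z)^2=\frac{\ln\ell}{8\pi^2}+O(1).
\]
By Lyapunov's theorem, $Y(x)/\sigma_\ell$ is asymptotically standard normal, uniformly in $x$, and its second moment is bounded. With $g=\sgn Y$, it follows that
\[
\|Y\|_1=(\sqrt{2/\pi}+o(1))\,\sigma_\ell,\qquad\sup_x|\E g(x)|=o(1).
\]
By Proposition~\ref{prop:upper}, $D=o(\sigma_\ell)$. So \eqref{Fupper} gives $\|F\|_1\le\|Y\|_1+o(\sigma_\ell)$.

For the lower bound, we show that $Z$ approximately solves the two-phase equation with flexibility $2\delta$. The values $g(x)$ and $g(x')$ are independent when $\dist(x,x')>2\ell+4$. Hence every $\hat g(\omega)$ has variance $O(\ell^4N^{-4})$, and in particular $\E\av g^2=o(1)$. Since $\E g$ is $\Z^4$-periodic, $\E\hat g(\omega)=0$ for $0<|\omega|\le1/\ell$. Splitting the sum at $|\omega|=1/\ell$ and using $\av{g^2}\le1$, we obtain $\E\sum_{\omega\ne0}|\hat g(\omega)|^2/|\omega|^2\lesssim\ell^2$. Therefore
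\[
q_2=2\delta\,\frac{g-\av g}{1+|\av g|}
\]
has the form $\dv V_1$ with $\|V_1\|_2^2\lesssim\delta^2\ell^2=\delta$. Moreover $|q_2|\le2\delta$ and $q_2Y\ge2\delta(1-2|\av g|)|Y|$. By the Cauchy--Schwarz inequality,
\[
\E\av{q_2Z}\ge2\delta\|Y\|_1-\delta\,o(\sigma_\ell).
\]
By \eqref{Zeq}, $-\Delta Z+q_2=\xi+\dv(V_0+V_1)$. Lemma~\ref{lem:comp} now gives $\E\av{(q-q_2)(F-Z)}\lesssim\delta$. Expanding the product and using \eqref{slack}, we get
\[
(2\delta-\delta_-)\|F\|_1\ge(2\delta-\delta_+)\|Y\|_1-\delta\,o(\sigma_\ell).
\]
Thus $\|F\|_1=\|Y\|_1+o(\sigma_\ell)$, and \eqref{slack} completes the proof.
\end{proof}

The bound $P_N\lesssim H$ allows us to apply Fatou's lemma to \eqref{envelope} in both directions. We obtain
\[
w(0)-w(\delta)\sim2\sqrt{\frac2\pi}\,\frac{\sigma}{4\pi}\int_0^\delta\sqrt{\ln(1/t)}\,dt\sim\frac{\sigma}{\sqrt{2\pi^3}}\,\delta\sqrt{\ln(1/\delta)},
\]
which is the case $d=4$ of Theorem~\ref{thm:main}.

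\subsection{The Case $d\ge5$}

By convexity, $(w(0)-w(\delta))/\delta$ is nondecreasing as $\delta$ decreases to $0$. By Proposition~\ref{prop:upper} it is bounded, so it has a finite limit $\beta_d$. By \eqref{envelope} and the monotonicity of $P_N$, we have $\beta_d\ge2\liminf_NP_N(\delta)$ for every $\delta$. The next lemma therefore completes the proof of Theorem~\ref{thm:main}.

\begin{lemma}
There is $\delta>0$ such that $\liminf_NP_N(\delta)>0$.
\end{lemma}

\begin{proof}
Since $\sigma>0$, there is $\alpha>1$ with $\PP(\nu([0,1)^d)\ge\alpha)>0$. Choose $\delta$ so that $\alpha'=\alpha(1-\delta)/(1+\delta)>1$. Then choose an integer $R>8d$ with $\alpha'(R-8d)^d\ge R^d+1$. Let $Q$ be an integer cube of side $R$, and let $Q'$ be the concentric cube of side $R-8d$. Consider the event that $|\rho-1|\le\delta$ and every unit cube of $Q$ has $\nu$-mass at least $\alpha$. Its probability stays away from $0$ as $N\to\infty$. We show that $\int_Q|\psi|\,d\mu\ge\frac25$ on this event. Summing over $\lfloor N/R\rfloor^d$ disjoint cubes then proves the lemma.

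On the event, $u(Q')\ge|Q|+1$. So the set $S=\{x\notin Q:T(x)\in Q'\}$ has volume at least $1$. If $\psi\circ T\ge\frac12$ a.e.\ on $S$, then $\int_Q|\psi|\,du\ge\frac12$, and the claim follows from $u\le\frac54\mu$.

Otherwise, take $x\in S$ such that $y=T(x)$ has $\psi(y)=f(x)+c(x,y)<\frac12$. Note that $\dist(x,y)\ge4d$. The point at distance $2\sqrt d$ from $y$ on a shortest path to $x$ lies in a unit cube of $Q$. Every $y'$ in that cube has $\dist(x,y')\le\dist(x,y)-1$. Hence
\[
\psi(y')\le f(x)+c(x,y')\le\psi(y)-1\le-\tfrac12 .
\]
That cube has $\mu$-mass at least $1$, so the claim follows again.
\end{proof}

\section{Application: Purchasing Flexibility}\label{sec:app}

Suppose that a planner can buy the range $\delta$ at the price $t\delta$ per unit of goods, where $t>0$. The planner minimizes $w(\delta)+t\delta$ over $0\le\delta\le\frac14$. For $d\le2$, Theorem~\ref{thm:main} implies $\E W_N(0)\to\infty$, so we set $w(0)=\infty$.

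\begin{corollary}
If $d\le4$, every optimal range is positive, whatever the price $t$. If $d\ge5$, rigid production is optimal exactly when $t\ge\beta_d$. In the plane, every optimal range satisfies $\delta\sim\sigma^2/(2\pi t)$ as $t\to\infty$.
\end{corollary}

\begin{proof}
The first two statements follow from Theorem~\ref{thm:main} and the convexity of $w$. In the plane, comparison with the range $1/t$ shows that minimizers tend to $0$. At a minimizer, $t$ lies between the two one-sided derivatives of $-w$. By \eqref{deriv} and Proposition~\ref{prop:low}, both are asymptotic to $\sigma^2/(2\pi\delta)$.
\end{proof}

For example, take a planar grid of factories with uniformly distributed outputs. Each doubling of a small range then saves asymptotically $\ln2/(6\pi)\approx0.037$ squared grid spacings per unit of goods. For Poisson factories of unit density, the saving is three times as large.

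The bounds used in \cite{FWW} are not symmetric about the nominal output. For bounds $(1-\alpha_1\delta)\mu\le u\le(1+\alpha_2\delta)\mu$ with fixed $\alpha_1,\alpha_2>0$, the cost lies between $W_N(\delta\max_i\alpha_i)$ and $W_N(\delta\min_i\alpha_i)$. Hence the orders of magnitude in Theorem~\ref{thm:main} are unchanged, and the planar cost is still $\frac{\sigma^2}{2\pi}\ln(1/\delta)+O(1)$.

\section{Conclusions and Outlook}\label{sec:concl}

We have determined the value of a narrow production range in the OPT model with random production and uniform demand. In dimensions $d\le4$, its leading term depends on the production only through the variance $\sigma^2$, and the marginal value at $\delta=0$ is infinite. In dimensions $d\ge5$, the saving is linear in the range.

The constants $\kappa_1$ and $\kappa_3$ are obtained as limits, and we do not know closed forms for them. Our argument uses the uniform demand to produce the Laplacian in \eqref{PDE}. It does not cover a random discrete demand, unequal production costs, or capacity bounds on the routes.

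\begin{thebibliography}{99}

\bibitem{AKT} M.~Ajtai, J.~Koml\'os, and G.~Tusn\'ady, \emph{On optimal matchings}, Combinatorica, 4 (1984), pp.~259--264.

\bibitem{AALS} M.~Akbarpour, Y.~Alimohammadi, S.~Li, and A.~Saberi, \emph{The value of excess supply in spatial matching markets}, arXiv:2104.03219, 2021.

\bibitem{AST} L.~Ambrosio, F.~Stra, and D.~Trevisan, \emph{A PDE approach to a 2-dimensional matching problem}, Probab. Theory Related Fields, 173 (2019), pp.~433--477.

\bibitem{CLPS} S.~Caracciolo, C.~Lucibello, G.~Parisi, and G.~Sicuro, \emph{Scaling hypothesis for the Euclidean bipartite matching problem}, Phys. Rev. E, 90 (2014), 012118.

\bibitem{DHP} P.~Dario, M.~Harel, and R.~Peled, \emph{Random-field random surfaces}, Probab. Theory Related Fields, 186 (2023), pp.~91--158.

\bibitem{FWW} J.~Fan, T.~Wu, and H.~Wu, \emph{The optimal production transport: Model and algorithm}, arXiv:2406.03090, 2024.

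\bibitem{Feng} S.~Feng, \emph{Fluctuations of the quadratic matching cost on the flat torus: Dimensions five and higher}, arXiv:2610.14304, 2026.

\bibitem{FM} S.~Feng and G.~Mordant, \emph{Fluctuations of the quadratic matching cost on the flat torus: Dimensions two, three and four}, arXiv:2609.26597, 2026.

\bibitem{GH} M.~Goldman and M.~Huesmann, \emph{A fluctuation result for the displacement in the optimal matching problem}, Ann. Probab., 50 (2022), pp.~1446--1477.

\bibitem{GHO1} M.~Goldman, M.~Huesmann, and F.~Otto, \emph{Quantitative linearization results for the Monge--Amp\`ere equation}, Comm. Pure Appl. Math., 74 (2021), pp.~2483--2560.

\bibitem{GHO2} M.~Goldman, M.~Huesmann, and F.~Otto, \emph{Almost sharp rates of convergence for the average cost and displacement in the optimal matching problem}, arXiv:2312.07995, 2023.

\bibitem{GKT} M.~Goldman, L.~Koch, and D.~Trevisan, \emph{Large-scale regularity theory for optimal $p$-transport maps and application to concentration in the matching problem}, arXiv:2611.25660, 2026.

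\bibitem{GT} M.~Goldman and D.~Trevisan, \emph{Convergence of asymptotic costs for random Euclidean matching problems}, Probab. Math. Phys., 2 (2021), pp.~341--362.

\bibitem{GMS} A.~Gonz\'alez-Sanz, G.~Mordant, and S.~Sheng, \emph{Empirical optimal transport potentials: Fast rates and a functional central limit theorem}, arXiv:2608.00649, 2026.

\bibitem{Kanoria} Y.~Kanoria, \emph{Dynamic spatial matching}, arXiv:2105.07329, 2021.

\bibitem{Peyre} R.~Peyre, \emph{Comparison between $W_2$ distance and $\dot H^{-1}$ norm, and localisation of Wasserstein distance}, arXiv:1104.4631.

\bibitem{Rio} E.~Rio, \emph{Upper bounds for minimal distances in the central limit theorem}, Ann. Inst. Henri Poincar\'e Probab. Stat., 45 (2009), pp.~802--817.

\bibitem{Villani} C.~Villani, \emph{Optimal Transport: Old and New}, Springer, 2009.

\bibitem{Weiss} G.~S.~Weiss, \emph{An obstacle-problem-like equation with two phases: Pointwise regularity of the solution and an estimate of the Hausdorff dimension of the free boundary}, Interfaces Free Bound., 3 (2001), pp.~121--128.

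\end{thebibliography}

\appendix

\section{A Comparison Plan for the OPT Model}\label{app:plan}

We prove Lemma~\ref{lem:plan} by combining the bisection scheme of \cite{AKT} with a stopping rule that respects the production bounds.

\begin{proof}[Proof of Lemma~\ref{lem:plan}]
Start from $[0,N)^d$ and go through the coordinate directions cyclically. At each step, cut every box in the current direction into two integer boxes that are as equal as possible. A box whose side in that direction is $1$ is its own only child. After $j_*=d\lceil\log_2N\rceil$ steps all boxes are unit cubes. All sides of a box of generation $j\le j_*$ are comparable to $R_j=N2^{-j/d}$.

Call a box $Q$ \emph{bad} if $|\mu(Q)/|Q|-1|>\delta/4$. Along each branch, stop at the first box that has a bad child or belongs to generation $j_*$. The stopped boxes partition the torus. None of them is bad, because the initial box is not bad. On each stopped box $Q$ put $u'=(|Q|/\mu(Q))\,\mu$. Then $(1-\frac\delta2)\mu\le u'\le(1+\frac\delta2)\mu$.

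Let $u_j$ be obtained by spreading $u'$ uniformly in each box of generation $j$, so that $u_0=dx$. For a box $Q$ of generation $j<j_*$, let $\mathcal A_Q$ be the event that $Q$ or one of its ancestors has a bad child. Outside $\mathcal A_Q$, both $u_j$ and $u_{j+1}$ equal the Lebesgue measure on $Q$. On $\mathcal A_Q$, the measure $u'$ is proportional to $\mu$ in $Q$. In that case, the monotone rearrangement in the cut direction takes $u_j$ to $u_{j+1}$ inside $Q$ and moves points by at most $CR_j|t_Q|$. Here
\[
t_Q=\frac{\mu(Q_1)}{\mu(Q)}-\frac{|Q_1|}{|Q|},
\]
$Q_1$ is the first child of $Q$, and $t_Q=0$ if $\mu(Q)=0$.

We have $|t_Q|\lesssim|\nu(Q)/|Q|-1|+|\nu(Q_1)/|Q_1|-1|$; when $\nu(Q)<|Q|/2$ this follows from $|t_Q|\le1$. So \eqref{moments} gives $\E t_Q^{16}\lesssim R_j^{-8d}$, and also $\E\mu(Q)^4\lesssim|Q|^4$. A bad box $Q$ satisfies $|\nu(Q)/|Q|-\rho|>\delta/8$, which by \eqref{moments} has probability at most $C_m(\ell^d/|Q|)^m$. Summing over the ancestors, we get $\PP(\mathcal A_Q)\lesssim\min(1,(\ell/R_j)^{16})$.

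Let $\mathcal W_4$ be the Wasserstein distance of order $4$. H\"older's inequality gives
\[
\E N^{-d}\,\mathcal W_4(u_j,u_{j+1})^4\lesssim N^{-d}R_j^4\sum_Q\E\bigl[\mathbf 1_{\mathcal A_Q}\,\mu(Q)\,t_Q^4\bigr]\lesssim R_j^{4-2d}\min\bigl(1,(\ell/R_j)^{8}\bigr).
\]
The measure $u_{j_*}$ can be moved to $u'$ inside the unit cubes. By the triangle inequality,
\[
\bigl(\E N^{-d}\,\mathcal W_4(dx,u')^4\bigr)^{1/4}\lesssim1+\sum_{j<j_*}R_j^{1-d/2}\min\bigl(1,(\ell/R_j)^2\bigr)\lesssim\sqrt B .
\]
We take for $\gamma'$ an optimal coupling for $\mathcal W_4$.
\end{proof}

\section{Existence of the Infinite-Volume Limit}\label{app:limit}

\begin{proposition}
For $0<\delta\le\frac14$, the sequence $\E W_N(\delta)$ has a finite limit.
\end{proposition}

\begin{proof}
The sequence is bounded, since $\|e\|_1\lesssim B$. For $\Lambda\ge1$, let $\mathcal V_N$ be the supremum of $\av{\phi-\delta|\phi|}_\nu-\av g$ over Borel functions on $\T_N$ with
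\[
|\phi|,|g|\le\Lambda,\qquad\phi(y)-g(x)\le c(x,y).
\]
With $\mu$ in place of $\nu$, this supremum is at most $\frac12W_N(\delta)$ by weak duality. Truncating the pair $(\psi,f)$ at $\pm\Lambda$ preserves the constraint, because $c\ge0$. It changes \eqref{value} by at most $(2\av{\psi^2}_\mu+\av{f^2})/\Lambda$. By Lemma~\ref{lem:apriori} and \eqref{normal},
\[
\limsup_{N\to\infty}\bigl|\tfrac12\E W_N(\delta)-\E\mathcal V_N\bigr|\lesssim\frac{B^2}{\delta^2\Lambda}.
\]
It therefore suffices to show that $\E\mathcal V_N$ converges for each $\Lambda$.

Define $\mathcal U_R$ in the same way on the Euclidean cube $[0,R)^d$, where $R$ is an integer. For $N\ge2R$, place $\lfloor N/R\rfloor^d$ disjoint integer cubes of side $R$ in $\T_N$. Restricting a pair to these cubes gives $\E\mathcal V_N\le\E\mathcal U_R+C\Lambda R/N$.

Conversely, take an admissible pair on each cube. Put $\phi=0$ outside the cubes. Put $g=\Lambda$ outside the cubes and within distance $2\sqrt\Lambda$ of their boundaries. The resulting pair is admissible on $\T_N$, since $c\ge2\Lambda$ at distances of at least $2\sqrt\Lambda$. Hence $\E\mathcal V_N\ge\E\mathcal U_R-C\Lambda R/N-C\Lambda^{3/2}/R$. The upper and lower limits of $\E\mathcal V_N$ thus differ by at most $C\Lambda^{3/2}/R$, and $R$ is arbitrary.
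\end{proof}

\end{document}
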